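# The Optimal Tolerance of Zeroth-Order Sparse Compositional Optimization: Towards Black-Box Sparse AUC Maximization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse AUC maximization with black-box scores is an $\ell_0$-constrained compositional problem in which only function values are observed. Wang, Liu and Gu (2026a) showed that their ZO-SCHT algorithm, which keeps $k$ of the $d$ coordinates, approaches a $k^*$-sparse solution up to a tolerance. Even with the best admissible step sizes, that tolerance is of order at least $(k^*/k)^{1/3}$ in squared distance. We give an algorithm with $k$-sparse iterates whose error after $N$ function queries is of order $k^*/k+k^*\log(\mathrm ed/k^*)/N$. The guarantee also covers the objective value, and it requires no smoothness of the inner functions. When the objective has some smoothness, the tolerance $k^*/k$ improves automatically. We further prove that the tolerance is optimal up to a constant for every algorithm that makes subexponentially many queries in $k^*$, and that the remaining terms are optimal up to logarithmic factors.

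## 1 INTRODUCTION

The area under the ROC curve (AUC) measures how often a scoring model ranks a positive example above a negative one. It is a standard objective for imbalanced data. In high dimension one often wants the model to use few coordinates, and a proprietary model may expose its scores but not its gradients.

Wang, Liu and Gu (2026a) address both requirements with the ZO-SCHT algorithm. It combines stochastic compositional gradient descent with zeroth-order hard-thresholding. Their main theorem assumes restricted strong convexity, bounded gradients and smooth components. It proves geometric convergence to a neighborhood of a $k^*$-sparse solution, without requiring $k/k^*$ to exceed a condition number.

That neighborhood cannot be made small by tuning. Hard-thresholding is expansive, so the theorem needs a step size of order at least $\sqrt{k^*/k}$. Gradient noise then contributes a tolerance of order $\sqrt{k^*/k}$, and tracking the inner function raises it to $(k^*/k)^{1/3}$. Other zeroth-order hard-thresholding results remove the tolerance only for smooth, non-compositional objectives with $k\gtrsim\kappa^2k^*$, where $\kappa$ is the restricted condition number (de Vazelhes et al., 2025). This leaves open which accuracy is attainable at a given sparsity level, and at what cost.

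We answer this question with the Zeroth-Order Stochastic Compositional Randomized Thresholding (ZO-SCRT) algorithm. It stores gradient information in a dual vector that is never thresholded, and it obtains sparse iterates by unbiased rounding. Noise can then be averaged out without increasing $k$.

Our contributions are as follows.

- We reduce the tolerance to order $k^*/k$ and make it independent of the noise. The remaining error decays like $1/N$. It depends logarithmically on $d$ and not at all on the inner dimension.
- We remove the smoothness assumption on the inner functions. Without being told the smoothness of the objective, the same algorithm attains a smaller tolerance for Hölder gradients, and zero tolerance when $k\gtrsim\kappa k^*$.
- We prove unconditional lower bounds for adaptive randomized algorithms. They match the tolerance up to a constant for every Hölder exponent, and they match the two sampling terms up to logarithms.

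## 2 RELATED WORK

**AUC Maximization.** Ying et al. (2016) treat the square surrogate as a saddle-point problem, while Gultekin et al. (2020) sample positive–negative pairs. Yang et al. (2020) apply stochastic hard-thresholding to linear scores. Wang et al. (2026b) handle nonlinear scores through a compositional formulation, and Wang et al. (2026a) give the black-box theorem that we improve.

**Compositional Optimization.** Wang et al. (2017) introduced stochastic compositional gradient descent. With gradient access, $O(1/\varepsilon)$ complexities are known for strongly convex problems with convex layers (Zhang and Lan, 2020) or smooth layers (Jiang et al., 2022). Chen et al. (2024) and Liu et al. (2024) study black-box variants without a sparsity constraint. Our estimator combines three existing ideas: multilevel debiasing (Blanchet et al., 2017; Hu et al., 2021), an anchor point (Lian et al., 2017), and $\ell_1$-randomization (Akhavan et al., 2022).

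**Hard Thresholding.** For smooth objectives and exact gradients, sparsity $O(\kappa k^*)$ suffices (Liu and Barber, 2020; Axiotis and Sviridenko, 2021). Lin et al. (2026) show that polynomial-time algorithms cannot lower this power of $\kappa$, under a small-set expansion hypothesis. Zeroth-order hard-thresholding originates with de Vazelhes et al. (2022). For smooth strongly convex objectives with a sparse minimizer, Liu and Yang (2021) obtain a zeroth-order complexity of order $\varepsilon^{-2}\log d$. Shalev-Shwartz et al. (2010) use Maurey's random sparsification to obtain sparsity $O(\|w^*\|_1^2/\varepsilon^2)$ for Lipschitz losses.

We apply random sparsification inside regularized dual averaging (Nesterov, 2009; Xiao, 2010). Our restarts follow the first-order schemes for convex objectives of Agarwal et al. (2012) and Juditsky et al. (2020).

## 3 METHOD

### 3.1 Preliminaries and Notations

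We write $\|\cdot\|$ for the Euclidean norm and $\mathcal H_k$ for the operator that keeps the $k$ entries of largest magnitude. For $d\ge3$, consider

$$
\min_{\|w\|_0\le k}F(w)=f(g(w)),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad g=\frac1n\sum_{j=1}^ng_j, \tag{1}
$$

where $g_j:\mathbb R^d\to\mathbb R^m$ and $f_i:\mathbb R^m\to\mathbb R$. A *query* returns one value $g_j(w)$ or $f_i(v)$.

The comparator $w^*$ is any vector with $\|w^*\|_0\le k^*$ and $\|w^*\|\le\omega$, where $1\le k^*\le k\le d$. It need not be stationary. Define

$$
\mathcal B=\{w:\|w\|<2\omega\},\qquad \mathcal X=\{x:\|x\|\le\omega,\ \|x\|_1\le\sqrt{k^*}\,\omega\}.
$$

Note that $w^*\in\mathcal X$.

**Definition 1 (Restricted Strong Convexity).** $F$ is $(\alpha,s)$-RSC if $F-\frac\alpha2\|\cdot\|^2$ is convex on every segment $[w,w']\subset\mathcal B$ with $\|w-w'\|_0\le s$.

**Definition 2 (Restricted Smoothness Defect).** For Lipschitz $F$ and $M>0$, let

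$$
\delta(M)=\sup\Big\{\langle\nabla F(w)-\nabla F(w'),w-w'\rangle-M\|w-w'\|^2\Big\}.
$$

The supremum is over points of differentiability $w,w'\in\mathcal B$ with $\|w-w'\|_0\le2k$.

The defect is a sparse analogue of the inexactness parameter of Devolder et al. (2014). It is nonnegative, and it is finite for every Lipschitz function.

### 3.2 Equivalent Reformulation

For scores $h(w;x)$, the AUC surrogate is the average of $(1-h(w;x^+)+h(w;x^-))^2$ over all positive–negative pairs. Wang et al. (2026a) write it in the form (1) with $m=d+2$, and our theorem applies to that form. However, their outer function contains $h$, so its smoothness requires smooth scores. For nonsmooth scores we use the usual pair sampling.

**Proposition 1.** *(Proof in Appendix C) Suppose that on $\mathcal B$ each score is $L_h$-Lipschitz in $w$ and bounded by $B_h$ in absolute value. Let $j$ index the pairs, and put $g_j(w)=(1-h(w;x^+)+h(w;x^-))^2$ and $f_i(v)=v$. Then $F$ is the AUC surrogate, and Assumption 1 below holds with*

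$$
C_f=1,\qquad L_f=0,\qquad C_g=16(1+2B_h)^2L_h^2,\qquad V_g=(1+2B_h)^4.
$$

These constants do not depend on the class imbalance.

### 3.3 Zeroth-Order Gradient Estimator

Fix a radius $0<\mu\le\omega/2$, and set

$$
p=2\log(\mathrm ed/k^*),\qquad q=\lceil \mathrm e\,p\,k^*\rceil .
$$

The estimator at $w$ uses an integer $r\ge1$, an anchor $c$, and an estimate $\bar v$ of $g(c)$. All draws below are independent, and all indices are uniform.

1. Draw a level $\hat\ell$. It equals $\ell$ with probability $P_\ell=2^{-\ell}/r$ for $1\le\ell\le r$, and it equals $0$ otherwise.
2. Draw $2^{\hat\ell}q$ inner indices. For $\ell\le\hat\ell$, let $v_\ell$ be $\bar v$ plus the average of $g_j(w)-g_j(c)$ over the first $2^\ell q$ of them.
3. For $s=1,\dots,q$, draw indices $i_s,j_s$ and a uniform point $\zeta_s$ of the unit $\ell_1$-sphere. Define

$$
\Delta_s=g_{j_s}(w+\mu\zeta_s)-g_{j_s}(w-\mu\zeta_s),\qquad D_s(v)=\frac d{2\mu}\big(f_{i_s}(v+\Delta_s)-f_{i_s}(v)\big).
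$$

The estimate is

$$
\widehat\nabla F(w)=\frac1q\sum_{s=1}^q\left[D_s(v_0)+\mathbb I_{[\hat\ell\ge1]}\frac{D_s(v_{\hat\ell})-D_s(v_{\hat\ell-1})}{P_{\hat\ell}}\right]\operatorname{sign}(\zeta_s). \tag{2}
$$

Since $\mathbb E2^{\hat\ell}\le2$, it costs at most $4q+2q+6q=12q$ queries in expectation. The outer function is probed only along $\Delta_s$, which is why $m$ does not enter the bounds.

Let $F^\mu(w)=\mathbb EF(w+\mu U)$, where $U$ is uniform on the unit $\ell_1$-ball.

**Proposition 2.** *(Proof in Appendix D) Let Assumption 1 hold, with $\|w\|,\|c\|\le\sqrt2\,\omega$ and $\|\bar v-g(c)\|^2\le V_g$. Put*

$$
T=2^r,\qquad\varepsilon_\mu=\mu C_gL_f,\qquad W=\min\{4V_g,\ C_g\|w-c\|^2\}.
$$

*Then $\widehat\nabla F(w)=\boldsymbol a+\frac1q\sum_s\boldsymbol\xi_s+\boldsymbol e$. Conditionally on steps 1 and 2, the vector $\boldsymbol a$ is fixed and the $\boldsymbol\xi_s$ are i.i.d. and centered. Moreover:*

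(a) $\|\mathbb E\boldsymbol a-\nabla F^\mu(w)\|^2\le2C_gL_f^2\big(\|\bar v-g(c)\|^2+W/(qT)\big)+2\varepsilon_\mu^2$;

(b) $\mathbb E\|\boldsymbol a\|^2+\mathbb E\|\boldsymbol\xi_1\|_\infty^2\le178\,C_g\big(C_f+r^2L_f^2W/q\big)$;

(c) $\|\mathbb E\boldsymbol e\|_\infty^2\le24\,\varepsilon_\mu^2$;

(d) $\mathbb E\|\boldsymbol e\|_\infty^2\le432\,rT\varepsilon_\mu^2$.

### 3.4 Algorithm

The *randomized thresholding* operator $\mathcal R_k$ leaves $k$-sparse vectors unchanged. For any other $x$, it acts as follows.

1. Choose $\tau>0$ so that the numbers $\pi_i=\min\{1,|x_i|/\tau\}$ sum to $k$.
2. Tile $[0,k)$ by half-open intervals of lengths $\pi_i$, and draw $u$ uniformly from $[0,1)$.
3. Output $x_i/\pi_i$ in coordinate $i$ if its interval meets $u+\mathbb Z$, and output $0$ otherwise.

This is the resampling rule of Fearnhead and Clifford (2003). Wangni et al. (2018) use the same probabilities to compress gradients.

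With $p'=p/(p-1)$, our regularizer is

$$
\psi(y)=\tfrac12\|y\|^2+\tfrac12(k^*)^{2/p-1}\|y\|_{p'}^2 .
$$

The first part controls errors that are small in Euclidean norm. The second controls the dense noise of the random directions.

> **Algorithm 1: Zeroth-Order Stochastic Compositional Randomized Thresholding**
>
> **Input:** $\alpha,\omega,k^*,k,\mu$ and a query budget $N$.
>
> Set $\lambda=\alpha/216$, $R=\lfloor\log_2(N/(26q))\rfloor$ and $u_0=0$.
>
> **for** $r=1,\dots,R$ **do**
>
> - Set $T=2^r$, $c=\mathcal H_{k^*}(u_{r-1})$ and $z_1=0$.
> - Let $\bar v$ be the average of $g_j(c)$ over $qT$ independent uniform indices.
> - **for** $t=1,\dots,T$ **do**
>   - $x_t\leftarrow\arg\max_{x\in\mathcal X}\{\langle z_t,x\rangle-\lambda(T+t)\psi(x-c)\}$
>   - $w_t\leftarrow\mathcal R_k(x_t)$
>   - $z_{t+1}\leftarrow z_t-\widehat\nabla F(w_t)$
> - Draw $u_r$ uniformly from $w_1,\dots,w_T$.
>
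> **Output:** $\widehat w=u_r$, with $r\in\{1,\dots,R\}$ drawn with probability proportional to $4^r$.

Computing $x_t$ is an explicit strongly convex problem and uses no queries.

## 4 CONVERGENCE ANALYSIS

### 4.1 Basic assumptions

**Assumption 1.**

(i) For all $j$ and all $w,w'\in\mathcal B$,

$$
\|g_j(w)-g_j(w')\|^2\le C_g\|w-w'\|^2,\qquad\|g_j(w)-g(w)\|^2\le V_g.
$$

(ii) Each $f_i$ satisfies $\|\nabla f_i\|^2\le C_f$ and has an $L_f$-Lipschitz gradient. This is required on an open convex set that contains all points within distance $3\sqrt{V_g}+\omega\sqrt{C_g}$ of $g(\mathcal B)$.

**Assumption 2.** $F$ is $(\alpha,k+k^*)$-RSC.

Both follow from the assumptions of Wang et al. (2026a). We drop their smoothness condition on the inner functions, lower the RSC level from $2k+k^*$, and bound the Jacobians in operator norm instead of Frobenius norm. We work on a bounded set because bounded gradients and RSC cannot both hold on all of $\mathbb R^d$.

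We abbreviate

$$
G^2=C_fC_g,\qquad\sigma^2=C_gL_f^2V_g,\qquad\kappa_g=C_gL_f/\alpha .
$$

The Lipschitz constant $G_F$ of $F$ on $\mathcal B$ is at most $G$. The letter $C$ denotes absolute constants.

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix E.1) Let Assumptions 1 and 2 hold, with $k\ge2k^*$ and $N\ge52q$. Algorithm 1 makes at most $N$ queries in expectation. All its iterates $w_t$ are $k$-sparse and have norm at most $\sqrt2\,\omega$. With $c_0=21600$, its output satisfies*

$$
\mathbb E\Big[F(\widehat w)-F(w^*)+\frac\alpha4\|\widehat w-w^*\|^2\Big]\le\delta\Big(\frac{\alpha k}{c_0k^*}\Big)+C\,\frac{k^*\log(\mathrm ed/k^*)\,G^2+\Lambda_N\sigma^2}{\alpha N}+L_\mu, \tag{3}
$$

*where*

$$
\Lambda_N=1+\min\Big\{\log^2N,\ \frac{\kappa_g^2\log^4N}{N}\Big\},\qquad L_\mu=2\mu G+\frac{Cq\,\varepsilon_\mu^2\log N}\alpha .
$$

We call the first term on the right of (3) the *tolerance*. The term $L_\mu$ tends to zero with $\mu$, at no cost in queries.

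**Remark 1 (Distance to $w^*$).** Let $\mathcal E$ be the right side of (3). If $w^*$ solves (1), then $\mathbb E\|\widehat w-w^*\|^2\le4\mathcal E/\alpha$.

More generally, let $F$ be differentiable at $w^*$, and put $\chi=\max_{|\mathcal I|\le k+k^*}\|\nabla_{\mathcal I}F(w^*)\|$. RSC gives

$$
F(\widehat w)-F(w^*)\ge-\chi\|\widehat w-w^*\|+\tfrac\alpha2\|\widehat w-w^*\|^2.
$$

Since $\|\widehat w-w^*\|\le3\omega$, it follows that

$$
\mathbb E\|\widehat w-w^*\|^2\le4\mathcal E/\alpha+\min\{2\chi^2/\alpha^2,\ 12\omega\chi/\alpha\}.
$$

The corresponding term of Wang et al. (2026a) has order at least $\omega\chi/\alpha$.

**Corollary 1.** *(Proof in Appendix E.2) The tolerance satisfies the following bounds.*

(a) *It is always at most $c_0k^*G_F^2/(\alpha k)$.*

(b) *Suppose $\|\nabla F(w)-\nabla F(w')\|\le H\|w-w'\|^\nu$ on $\mathcal B$ whenever $\|w-w'\|_0\le2k$, where $0\le\nu<1$. Then it is at most*

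$$
H^{2/(1-\nu)}\Big(\frac{c_0k^*}{\alpha k}\Big)^{(1+\nu)/(1-\nu)}.
$$

(c) *If that condition holds with $\nu=1$ and $H=\kappa\alpha$, then it is zero for $k\ge c_0\kappa k^*$.*

*In particular, suppose that $w^*$ solves (1), and return $0$ if $k<2k^*$ or $N<52q$. Then for all $k\ge k^*$, all $N\ge1$ and all sufficiently small $\mu$,*

$$
\mathbb E\|\widehat w-w^*\|^2\le\frac C{\alpha^2}\left(\frac{k^*}kG_F^2+\frac{k^*\log(\mathrm ed/k^*)}NG^2+\frac{\Lambda_N}N\sigma^2\right). \tag{4}
$$

For the AUC problem of Proposition 1 we have $\sigma=0$. Under Assumption 2, an objective error $\varepsilon\le G^2/\alpha$ is therefore reached with $O(k^*G^2/(\alpha\varepsilon))$ nonzero weights and $O(k^*G^2\log(\mathrm ed/k^*)/(\alpha\varepsilon))$ score evaluations.

**Remark 2 (Comparison with ZO-SCHT).** Theorem 1 of Wang et al. (2026a) uses step sizes $\eta$ and $\beta$. Its condition $k>(1-\alpha\eta)k^*/(\alpha\eta)^2$ forces $\alpha\eta\ge\frac12\sqrt{k^*/k}$. Its contraction factor is at least $1-\alpha\eta$. With $q_0$ random directions per step, its tolerance is therefore of order at least

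$$
\frac{\eta G^2}\alpha\Big(1+\frac d{q_0}\Big)+\frac{\beta\sigma^2}{\alpha^2}+\frac{\eta^2\kappa_g^2G^2}{\beta^2}.
$$

The first term is at least $\frac12\sqrt{k^*/k}\,G^2/\alpha^2$. For fixed positive problem constants, the other two sum to $\Omega((k^*/k)^{1/3})$ for every $\beta$. Bound (4) replaces both powers by $k^*/k$.

The dependence on dimension also improves. Once $N\ge q_0/(\alpha\eta)$, as their query complexity requires, the first term is at least $dG^2/(\alpha^2N)$. Bound (4) has $k^*\log(\mathrm ed/k^*)$ in place of $d$.

## 5 LOWER BOUNDS

Fix $\alpha,C_f,C_g>0$ and $V_g,L_f\ge0$. Let $k^*\le k\le d/13$ and $\omega=G/(16\alpha)$. Let $\mathcal P$ consist of the instances of (1), with arbitrary $m$ and $n$, such that:

- Assumption 1 holds;
- $F$ is $\alpha$-strongly convex on $\mathbb R^d$;
- (1) has a unique solution $w^*$, with $\|w^*\|_0\le k^*$ and $\|w^*\|\le\omega$.

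Algorithms may choose points and indices adaptively, and they may reuse indices.

**Theorem 2.** *(Proof in Appendix F) There is an absolute constant $c_1>0$ with the following property. Let $N\ge1$ be an integer. Suppose that a randomized algorithm makes at most $N$ queries in expectation on every instance and returns a $k$-sparse $\widehat w$. Then $\sup_{\mathcal P}\mathbb E\|\widehat w-w^*\|^2$ and $\frac2\alpha\sup_{\mathcal P}\mathbb E[F(\widehat w)-F(w^*)]$ are both at least:*

(a) $c_1k^*G^2/(\alpha^2k)$, *if* $N\le\mathrm e^{k^*/4}/200$;

(b) $c_1k^*G^2/(\alpha^2N)$, *if* $k^*\le N\le\mathrm e^{k^*/4}/200$;

(c) $c_1\sigma^2/(\alpha^2N)$, *if* $N\ge(1+\kappa_g^2)\sigma^2/G^2$.

*In the range of (a), there is also a differentiable $\alpha$-strongly convex instance satisfying Assumption 1, and a comparator $w^*$, such that*

$$
\|\nabla F(w)-\nabla F(w')\|\le\min\Big\{2G,\ \frac{41\alpha k}{k^*}\|w-w'\|\Big\}\quad\text{on }\mathcal B \tag{5}
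$$

*and $\mathbb E[F(\widehat w)-F(w^*)]\ge c_1k^*G^2/(\alpha k)$.*

**Remark 3 (Optimality).** In these ranges, the first term of (4) is optimal up to an absolute constant. The second is optimal up to $\log(\mathrm ed/k^*)$. The third is optimal up to $\Lambda_N$, which is at most $2$ once $N\ge\kappa_g^2\log^4N$.

Corollary 1(b) is optimal as well. Put $M=41\alpha k/k^*$. Given $H$ and $\nu$, choose $G$ so that $H=(2G)^{1-\nu}M^\nu$. Then (5) implies the Hölder condition, and the objective error is $\Omega(G^2/M)=\Omega(H^{2/(1-\nu)}M^{-(1+\nu)/(1-\nu)})$. This matches the upper bound up to a factor that depends only on $\nu$.

**Remark 4 (AUC instances).** The hard objectives in (a) are AUC surrogates up to an additive constant. Choose $A$ with $F+A\ge1$ throughout the hard family. Take one positive example with score $1-\sqrt{F(w)+A}$ and one negative example with score $0$. The surrogate equals $F+A$, and a score query reveals only $F(w)$.

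## 6 CONCLUSION

We have shown that the optimal tolerance for black-box sparse compositional optimization is of order $k^*G^2/(\alpha k)$ in objective value and $k^*G^2/(\alpha^2k)$ in squared distance. ZO-SCRT attains it without smooth inner functions and with a nearly optimal number of queries.

The results are theoretical, and the constants have not been optimized. The finite differences use dense perturbations, corresponding to the choice $s_2=d$ in ZO-SCHT. We do not know whether the factor $\log(\mathrm ed/k^*)$ is necessary.

---

# Supplementary Materials

## A Notations and Definitions

- $[d]=\{1,\dots,d\}$, and $\mathbf 1_S$ is the indicator vector of $S\subseteq[d]$.
- $\partial g$ is the Jacobian of $g$. It exists almost everywhere by Rademacher's theorem.
- $U$ and $\zeta$ are uniform on the unit $\ell_1$-ball and the unit $\ell_1$-sphere, respectively.
- $\Pi_K$ is the Euclidean projection onto a compact convex set $K$, and $h_K(b)=\max_{y\in K}\langle b,y\rangle$.

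## B Auxiliary Lemmas

**Lemma B.1** (Akhavan et al., 2022, Lemmas 1 and 3 and Remark 1). *Let $d\ge3$ and let $\phi$ be $L$-Lipschitz. Put $Y=\frac d{2\mu}(\phi(w+\mu\zeta)-\phi(w-\mu\zeta))$. Then $\phi^\mu(w)=\mathbb E\phi(w+\mu U)$ is differentiable, and*

$$
\mathbb E[Y\operatorname{sign}(\zeta)]=\nabla\phi^\mu(w)=\mathbb E\nabla\phi(w+\mu U),\qquad\mathbb EY^2\le12(1+\sqrt2)^2L^2\le70L^2 .
$$

By Lipschitz extension, it suffices that $\phi$ is Lipschitz on a neighborhood of the smoothing ball. This covers our uses because $\sqrt2\,\omega+\mu<2\omega$.

**Lemma B.2.** *The regularizer has the following properties.*

(i) $\|y\|^2\le2\psi(y)$ *and* $\|y\|_1^2\le2\mathrm ek^*\psi(y)$.

(ii) *If $\|y\|_0\le2k^*$, then $\psi(y)\le\frac32\|y\|^2$.*

(iii) *For $A>0$, the function $\Psi(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-A\psi(x-c)\}$ is convex and differentiable. Its gradient is the maximizer, and*

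$$
\Psi(z+y)\le\Psi(z)+\langle\nabla\Psi(z),y\rangle+\frac1{2A}\min\{\|y\|^2,\ q\|y\|_\infty^2\}.
$$

*Proof.* Write $\gamma=(k^*)^{2/p-1}$. The choice of $p$ gives $d^{2/p}/\gamma=k^*(d/k^*)^{2/p}\le\mathrm ek^*$. Together with $\|y\|_1\le d^{1/p}\|y\|_{p'}$, this proves (i).

For $2k^*$-sparse $y$, Hölder's inequality gives $\|y\|_{p'}^2\le(2k^*)^{1-2/p}\|y\|^2$. This proves (ii).

For (iii), we use two standard facts. First, $\frac12\|\cdot\|_{p'}^2$ is $(p'-1)$-strongly convex with respect to $\|\cdot\|_{p'}$ when $1<p'\le2$ (Ball et al., 1994). Second, if a function is $a$-strongly convex on a closed convex set, then its conjugate is $1/a$-smooth in the dual norm, with the maximizer as gradient (Nesterov, 2009).

The function $A\psi$ is $A$-strongly convex for $\|\cdot\|$ and $A\gamma/(p-1)$-strongly convex for $\|\cdot\|_{p'}$. It remains to note that

$$
(p-1)\|y\|_p^2/\gamma\le\mathrm epk^*\|y\|_\infty^2\le q\|y\|_\infty^2.\qquad\square
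$$

**Lemma B.3.** *Let $k\ge2k^*$, $x\in\mathcal X$ and $w=\mathcal R_k(x)$. Then $\|w\|_0\le k$, $\|w\|\le\sqrt2\,\omega$ and $\mathbb Ew=x$. For every $k^*$-sparse $c$,*

$$
\mathbb E\|w-x\|^2\le\frac{8\mathrm ek^*}k\,\psi(x-c),\qquad\mathbb E\|w-c\|^2\le13\,\psi(x-c).
$$

*Proof.* The case $\|x\|_0\le k$ follows from Lemma B.2(i). Otherwise, exactly $k$ coordinates are selected, and coordinate $i$ is selected with probability $\pi_i$. Hence $\mathbb Ew=x$.

A selected entry has magnitude $\max\{|x_i|,\tau\}$, and $k\tau\le\|x\|_1$. Thus $\|w\|^2\le\|x\|^2+k\tau^2\le2\omega^2$. The variance is

$$
\mathbb E\|w-x\|^2=\tau^2\sum_i\pi_i(1-\pi_i)\le k\tau^2 .
$$

Separating the support of $c$ gives $k=\sum_i\pi_i\le k^*+\|x-c\|_1/\tau$. Hence $\tau\le2\|x-c\|_1/k$, and Lemma B.2(i) gives the first bound. Finally,

$$
\mathbb E\|w-c\|^2=\|x-c\|^2+\mathbb E\|w-x\|^2\le(2+4\mathrm e)\psi(x-c).\qquad\square
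$$

## C Proof of Proposition 1

The average of the $g_j$ is the surrogate by definition. The function $1-h(\cdot\,;x^+)+h(\cdot\,;x^-)$ is $2L_h$-Lipschitz and bounded by $1+2B_h$ in absolute value. Its square is therefore $4(1+2B_h)L_h$-Lipschitz and takes values in $[0,(1+2B_h)^2]$. $\square$

## D Proof of Proposition 2

For the analysis, extend the sample in step 2 to $qT$ indices. Then $v_0,\dots,v_r$ are all defined and are independent of $\hat\ell$. We have $\|v_\ell-g(w)\|\le3\sqrt{V_g}$ and $\|\Delta_s\|\le2\mu\sqrt{C_g}\|\zeta_s\|$. So Assumption 1(ii) applies at every point used.

### D.1 Linearization

Write

$$
D_s(v)=\frac d{2\mu}\langle\nabla f_{i_s}(v),\Delta_s\rangle+\rho_s(v).
$$

Smoothness of $f_{i_s}$ gives $|\rho_s(v)|\le\bar\rho_s:=\varepsilon_\mu d\|\zeta_s\|^2$. The absolute value of a coordinate of $\zeta$ has the $\mathrm{Beta}(1,d-1)$ law, so its fourth moment is at most $24/d^4$. Since $\|\zeta\|^4\le d\|\zeta\|_4^4$, we get $\mathbb E\bar\rho_s^2\le24\varepsilon_\mu^2$.

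Let $\boldsymbol e$ be expression (2) with $\rho_s$ in place of $D_s$. Averaging over $\hat\ell$ telescopes the levels, so $\mathbb E\boldsymbol e=\mathbb E[\rho_1(v_r)\operatorname{sign}(\zeta_1)]$. This proves (c).

Since $\sum_\ell1/P_\ell\le2rT$, Jensen's inequality gives

$$
\mathbb E\|\boldsymbol e\|_\infty^2\le2\,\mathbb E\bar\rho_1^2\Big(1+4\sum_{\ell=1}^r\frac1{P_\ell}\Big)\le432\,rT\varepsilon_\mu^2 .
$$

This proves (d).

### D.2 The linear part

Define

$$
y_i=\nabla f_i(v_0)+\mathbb I_{[\hat\ell\ge1]}\frac{\nabla f_i(v_{\hat\ell})-\nabla f_i(v_{\hat\ell-1})}{P_{\hat\ell}},\qquad Z^2=\frac{C_g}n\sum_i\|y_i\|^2 .
$$

Then $\widehat\nabla F(w)-\boldsymbol e$ is the average of the vectors $Y_s\operatorname{sign}(\zeta_s)$, where $Y_s=\frac d{2\mu}\langle y_{i_s},\Delta_s\rangle$.

Condition on steps 1 and 2, and apply Lemma B.1 to $\phi=\langle y_i,g_j(\cdot)\rangle$. The vectors $Y_s\operatorname{sign}(\zeta_s)$ are i.i.d., with $\mathbb EY_s^2\le70Z^2$. Their mean is

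$$
\boldsymbol a=J^\top\frac1n\sum_iy_i,\qquad J=\mathbb E\,\partial g(w+\mu U).
$$

Since $\|J\|_{\rm op}\le\sqrt{C_g}$, we have $\|\boldsymbol a\|\le Z$. Put $\boldsymbol\xi_s=Y_s\operatorname{sign}(\zeta_s)-\boldsymbol a$. Conditionally,

$$
\|\boldsymbol a\|^2+\mathbb E\|\boldsymbol\xi_s\|_\infty^2\le\big(1+(\sqrt{70}+1)^2\big)Z^2\le89Z^2 .
$$

The increments $g_j(w)-g_j(c)$ have variance at most $W$. The samples are nested, so $\mathbb E\|v_\ell-v_{\ell-1}\|^2\le W/(2^\ell q)$. Therefore

$$
\mathbb EZ^2\le2C_gC_f+2C_gL_f^2\sum_{\ell=1}^r\frac W{2^\ell qP_\ell}=2C_g\Big(C_f+\frac{r^2L_f^2W}q\Big).
$$

This proves (b).

Telescoping also gives $\mathbb E\boldsymbol a=J^\top\mathbb E\nabla f(v_r)$. By the chain rule,

$$
\nabla F^\mu(w)=\mathbb E\big[\partial g(w+\mu U)^\top\nabla f(g(w+\mu U))\big],
$$

and this vector is within $\varepsilon_\mu$ of $J^\top\nabla f(g(w))$. Hence

$$
\|\mathbb E\boldsymbol a-\nabla F^\mu(w)\|\le\sqrt{C_g}\,L_f\,\mathbb E\|v_r-g(w)\|+\varepsilon_\mu .
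$$

Finally, $\mathbb E\|v_r-g(w)\|^2\le\|\bar v-g(c)\|^2+W/(qT)$. This proves (a). $\square$

## E Proofs of Section 4

### E.1 Proof of Theorem 1

The sparsity and norm bounds follow from Lemma B.3. They also give $\|c\|\le\sqrt2\,\omega$ in every stage. Stage $r$ costs at most $13q2^r$ queries in expectation, so the total is at most $26q2^R\le N$.

Fix a stage $r$, and abbreviate

$$
\hat g_t=\widehat\nabla F(w_t),\qquad\psi_t=\psi(x_t-c),\qquad\psi_*=\psi(w^*-c).
$$

**Step 1: a pathwise inequality.** Define

$$
\Psi_t(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-\lambda(T+t)\psi(x-c)\},\qquad\mathcal D_t(y)=\Psi_t(z_t-y)-\Psi_t(z_t)+\langle y,x_t\rangle .
$$

Using $x_t$ as a candidate in $\Psi_{t-1}(z_t)$ shows that $\Psi_t(z_t)\le\Psi_{t-1}(z_t)-\lambda\psi_t$. Hence

$$
\Psi_t(z_{t+1})\le\Psi_{t-1}(z_t)-\lambda\psi_t-\langle\hat g_t,x_t\rangle+\mathcal D_t(\hat g_t).
$$

We have $\Psi_0(0)\le0$ and $\Psi_T(z_{T+1})\ge-\sum_t\langle\hat g_t,w^*\rangle-2\lambda T\psi_*$. Summing over $t$ gives

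$$
\frac1T\sum_{t=1}^T\big[\langle\hat g_t,x_t-w^*\rangle+\lambda\psi_t\big]\le2\lambda\psi_*+\frac1T\sum_{t=1}^T\mathcal D_t(\hat g_t). \tag{6}
$$

The term $\lambda\psi_t$ will absorb part of each of the next three errors.

**Step 2: variance.** Decompose $\hat g_t$ as in Proposition 2. By convexity,

$$
\mathcal D_t(\hat g_t)\le\tfrac12\mathcal D_t\Big(2\boldsymbol a+\frac2q\sum_s\boldsymbol\xi_s\Big)+\tfrac12\mathcal D_t(2\boldsymbol e).
$$

Apply Lemma B.2(iii) with $A=\lambda(T+t)\ge\lambda T$. Use the Euclidean bound for $2\boldsymbol a$. Then add the vectors $2\boldsymbol\xi_s/q$ one at a time, using the $\ell_\infty$ bound. Their linear terms vanish in expectation because they are conditionally independent and centered. Use the $\ell_\infty$ bound for $2\boldsymbol e$ as well. This gives

$$
\begin{aligned}
\mathbb E\mathcal D_t(\hat g_t)&\le\frac{\mathbb E\|\boldsymbol a\|^2+\mathbb E\|\boldsymbol\xi_1\|_\infty^2+q\,\mathbb E\|\boldsymbol e\|_\infty^2}{\lambda T}\\
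&\le\frac{178G^2}{\lambda T}+\frac{178\,r^2C_gL_f^2\,\mathbb EW_t}{\lambda qT}+\frac{432\,qr\varepsilon_\mu^2}\lambda,
\end{aligned}
$$

where $W_t=\min\{4V_g,C_g\|w_t-c\|^2\}$.

Let $C_1=4628\cdot216^2$, and let $I_r$ be the indicator of $q2^r<C_1r^2\kappa_g^2$. Lemma B.3 gives $\mathbb EW_t\le13C_g\mathbb E\psi_t$. So if $I_r=0$, the middle term is at most $\frac\lambda2\mathbb E\psi_t$. If $I_r=1$, we use $W_t\le4V_g$ instead. In both cases,

$$
\mathbb E\mathcal D_t(\hat g_t)\le\frac\lambda2\mathbb E\psi_t+\frac C\alpha\Big(\frac{G^2}T+\frac{r^2I_r\sigma^2}{qT}+qr\varepsilon_\mu^2\Big). \tag{7}
$$

**Step 3: bias.** Condition on everything drawn up to and including $w_t$. The conditional mean of $\hat g_t$ is $\nabla F^\mu(w_t)+b_t+\bar e_t$, where $b_t=\mathbb E\boldsymbol a-\nabla F^\mu(w_t)$ and $\bar e_t=\mathbb E\boldsymbol e$.

Since $\mathbb E\|\bar v-g(c)\|^2\le V_g/(qT)$, Proposition 2 gives

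$$
\mathbb E\|b_t\|^2\le\frac{10\sigma^2}{qT}+2\varepsilon_\mu^2,\qquad\|\bar e_t\|_\infty^2\le24\varepsilon_\mu^2 .
$$

Put $\beta_t=\sqrt2\|b_t\|+\sqrt{2\mathrm ek^*}\|\bar e_t\|_\infty$. By Lemma B.2(i) and Young's inequality,

$$
|\langle b_t+\bar e_t,x_t-w^*\rangle|\le\beta_t\big(\sqrt{\psi_t}+\sqrt{\psi_*}\big)\le\frac\lambda4(\psi_t+\psi_*)+\frac{2\beta_t^2}\lambda .
$$

This holds pathwise, so the dependence of $x_t$ on $\bar v$ causes no difficulty. Therefore

$$
\mathbb E\langle\hat g_t,x_t-w^*\rangle\ge\mathbb E\langle\nabla F^\mu(w_t),x_t-w^*\rangle-\frac\lambda4\mathbb E(\psi_t+\psi_*)-\frac C\alpha\Big(\frac{\sigma^2}{qT}+q\varepsilon_\mu^2\Big). \tag{8}
$$

**Step 4: rounding.** Translation by $\mu U$ does not change the difference of two points. Hence, at points of norm at most $\sqrt2\,\omega$, the function $F^\mu$ inherits both RSC and the inequality in Definition 2. At these points we also have $|F^\mu-F|\le\mu G$. Since $\|w_t-w^*\|_0\le k+k^*$,

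$$
\langle\nabla F^\mu(w_t),w_t-w^*\rangle\ge F(w_t)-F(w^*)+\frac\alpha2\|w_t-w^*\|^2-2\mu G. \tag{9}
$$

Let $M=\alpha k/(c_0k^*)=\lambda k/(100k^*)$, and let $w_t'$ be an independent rounding of $x_t$. Both roundings have conditional mean $x_t$, and $\|w_t-w_t'\|_0\le2k$. By Lemma B.3,

$$
\begin{aligned}
\mathbb E\langle\nabla F^\mu(w_t),w_t-x_t\rangle&=\tfrac12\mathbb E\langle\nabla F^\mu(w_t)-\nabla F^\mu(w_t'),w_t-w_t'\rangle\\
&\le M\,\mathbb E\|w_t-x_t\|^2+\tfrac12\delta(M)\\
&\le\frac\lambda4\mathbb E\psi_t+\delta(M).
\end{aligned} \tag{10}
$$

**Step 5: one stage.** Substitute (7)–(10) into (6). The terms in $\psi_t$ cancel, and we obtain

$$
\mathbb E[F(u_r)-F(w^*)]+\frac\alpha2\mathbb E\|u_r-w^*\|^2\le\frac94\lambda\,\mathbb E\psi_*+\epsilon_r,
$$

where

$$
\epsilon_r=\delta(M)+2\mu G+\frac C\alpha\Big(\frac{qG^2+(1+r^2I_r)\sigma^2}{q2^r}+qr\varepsilon_\mu^2\Big).
$$

The anchor $c$ is a best $k^*$-sparse approximation of $u_{r-1}$, so $\|c-w^*\|\le2\|u_{r-1}-w^*\|$. Lemma B.2(ii) then gives $\psi_*\le6\|u_{r-1}-w^*\|^2$.

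Put $A_r=\frac\alpha4\mathbb E\|u_r-w^*\|^2$ and $Q_r=\mathbb E[F(u_r)-F(w^*)]+A_r$. Since $\lambda=\alpha/216$,

$$
Q_r+A_r\le\tfrac14A_{r-1}+\epsilon_r .
$$

**Step 6: combining the stages.** Multiply by $4^r$ and sum. The terms $A_r$ telescope, whatever the signs of the $Q_r$, so

$$
\sum_{r=1}^R4^rQ_r\le A_0+\sum_{r=1}^R4^r\epsilon_r .
$$

After division by $\sum_r4^r\ge4^R$, the left side becomes the left side of (3).

To bound $A_0$, apply RSC along the first coordinate axis. For $0<t<2\omega$,

$$
\alpha t^2\le F(t\mathbf 1_{\{1\}})+F(-t\mathbf 1_{\{1\}})-2F(0)\le2G_Ft .
$$

Thus $\alpha\omega\le G_F$, and $A_0\le G^2/(4\alpha)$. For the other terms, we have $4^{-R}\sum_r2^r\le2^{1-R}$ and

$$
4^{-R}\sum_{r=1}^R\frac{2^rr^2I_r}q\le\frac{2R^2}{q4^R}\min\Big\{2^R,\ \frac{C_1R^2\kappa_g^2}q\Big\}.
$$

Since $q2^R\ge N/52$ and $R\le\log_2N$, bound (3) follows. $\square$

### E.2 Proof of Corollary 1

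Part (a) follows from $2G_Ft-Mt^2\le G_F^2/M$.

For (b), the quantity $Ht^{1+\nu}-Mt^2$ is positive only for $t<t_0=(H/M)^{1/(1-\nu)}$. Hence $\delta(M)\le Ht_0^{1+\nu}$.

In (c), $\delta(M)=0$ as soon as $M\ge\kappa\alpha$.

When $k\ge2k^*$ and $N\ge52q$, bound (4) follows from (a) and Remark 1. Otherwise it follows from $\|w^*\|\le\omega\le G_F/\alpha$. $\square$

## F Proof of Theorem 2

Stop the algorithm after $\bar N=32N$ queries. By Markov's inequality, this changes its output with probability at most $1/32$.

In each part we draw an instance at random and bound the average error. Every instance of $\mathcal P$ constructed below satisfies $F(w)-F(w^*)\ge\frac\alpha2\|w-w^*\|^2$ for all $k$-sparse $w$. For these instances it therefore suffices to bound the distance.

### F.1 The tolerance

**Construction.** Let $D=\lceil12k/k^*\rceil$ and $d_0=Dk^*\le13k$. Split $[d_0]$ into $k^*$ blocks of size $D$. Form $S$ by choosing one element of each block, uniformly and independently. Set

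$$
a=\frac G{20\alpha\sqrt k},\qquad\theta=a\mathbf 1_S,\qquad\Gamma=\alpha a\sqrt{5k}.
$$

Let $K$ consist of all sums $y+y'$ of vectors supported in $[d_0]$ with $\|y\|_\infty\le2a/D$ and $\|y'\|_1\le ak^*/4$. Writing $b^\circ$ for the restriction of $b$ to $[d_0]$, we have

$$
h_K(b)=\frac{2a}D\|b^\circ\|_1+\frac{ak^*}4\|b^\circ\|_\infty .
$$

Let $K_S=\operatorname{conv}(K\cup\{\theta\})$. For $L\in(0,\infty]$, put $\varphi(t)=\max_{0\le u\le\Gamma}\{ut-u^2/(2L)\}$, and define

$$
F_S(w)=\frac\alpha2\|w\|^2-2\alpha a\langle\mathbf 1_{[d_0]},w\rangle+\varphi\big(\operatorname{dist}(w,K_S)\big).
$$

A ridge term with an all-ones linear term also appears in the reduction of Lin et al. (2026). Here the support is hidden by the distance penalty.

The function $F_S$ is $\alpha$-strongly convex. Its Lipschitz constant on $\mathcal B$ is at most $2\alpha\omega+2\alpha a\sqrt{d_0}+\Gamma\le G$. So Assumption 1 holds with $n=m=1$, $g=F_S/\sqrt{C_f}$ and $f(v)=\sqrt{C_f}\,v$.

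**The sparse solution.** Let $w$ be $k$-sparse. Put $I=(\operatorname{supp}(w)\cap[d_0])\setminus S$ and $b=\alpha a(\mathbf 1_S+2\cdot\mathbf 1_I)$. Then $\|b\|\le\Gamma$, and

$$
h_K(b)\le\alpha a^2(6k/D+k^*/2)\le\alpha a^2k^*=\langle b,\theta\rangle .
$$

So $\theta$ maximizes $\langle b,\cdot\rangle$ on $K_S$, which gives $\|b\|\operatorname{dist}(w,K_S)\ge\langle b,w-\theta\rangle$. Taking $u=\|b\|$ in the definition of $\varphi$ yields

$$
\varphi(\operatorname{dist}(w,K_S))\ge\langle b,w-\theta\rangle-\Gamma^2/(2L).
$$

On the support of $w-\theta$, the gradient at $\theta$ of the first two terms of $F_S$ equals $-b$. Hence

$$
F_S(w)-F_S(\theta)\ge\frac\alpha2\|w-\theta\|^2-\frac{\Gamma^2}{2L}. \tag{11}
$$

For $L=\infty$, the instance therefore belongs to $\mathcal P$, with $w^*=\theta$.

**A query rarely reveals $S$.** Fix any $w\in\mathbb R^d$, and let $b=w-\Pi_Kw$. If $\langle b,\theta\rangle\le h_K(b)=\langle b,\Pi_Kw\rangle$, then $\Pi_{K_S}w=\Pi_Kw$.

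This condition always holds if $b^\circ=0$. Otherwise, rescale $b$ so that $\|b^\circ\|_\infty=1$. The blocks are independent and $\mathrm e^t\le1+2t$ on $[0,1]$, so

$$
\mathbb E\exp\Big(\sum_{i\in S}|b_i|\Big)\le\exp\big(2\|b^\circ\|_1/D\big).
$$

By Markov's inequality, the condition fails with probability at most $\mathrm e^{-k^*/4}$.

Fix the algorithm's random seed, and run the stopped algorithm with $K$ in place of $K_S$. The queries and output of this reference run do not depend on $S$. By a union bound over its queries, the run on $F_S$ is identical except with probability $\bar N\mathrm e^{-k^*/4}\le1/6$.

**The error.** In each block, mark the coordinate where the output is largest, breaking ties by index. Let $X$ be the fraction of blocks whose mark is outside $S$.

Each such block contributes at least $a^2/2$ to $\|\widehat w-\theta\|^2$, because $(t-a)^2+t'^2\ge a^2/2$ whenever $t'\ge t$. The reference run has $\mathbb EX=1-1/D\ge11/12$. The original algorithm therefore has

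$$
\mathbb EX\ge\frac{11}{12}-\frac16-\frac1{32}>0.7 .
$$

Thus $\mathbb E\|\widehat w-\theta\|^2\ge0.35\,a^2k^*$. With $L=\infty$, this proves (a).

For the differentiable instance, take $L=40\alpha k/k^*$ and $w^*=\theta$. The last term of $F_S$ is the Moreau envelope of $\Gamma\operatorname{dist}(\cdot,K_S)$, so its gradient is $L$-Lipschitz. This gives (5). Since $\Gamma^2/(2L)=\alpha a^2k^*/16$, inequality (11) gives

$$
\mathbb E[F_S(\widehat w)-F_S(\theta)]\ge\frac{\alpha a^2k^*}{10}=\frac{k^*G^2}{4000\,\alpha k}.\qquad\square
$$

### F.2 The zeroth-order sampling term

We follow the testing arguments of Arias-Castro et al. (2013) and Duchi et al. (2015).

**Construction.** Set

$$
s^2=\frac{G^2}{64\alpha^2k^*},\qquad a^2=\frac{k^*s^2}{16\bar N}.
$$

Draw $\theta$ uniformly from $\{\pm a\}^{k^*}$, and identify it with its zero-padding in $\mathbb R^d$. Since $\bar N\ge k^*$, we have $\|\theta\|\le G/(32\alpha)$.

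Take an even $n\ge100\bar N^2$ and a uniformly random perfect matching of $[n]$. For each pair, independently draw $\xi\sim\mathcal N(0,s^2I_{k^*})$, and replace it by $0$ if $\|\xi\|^2>5k^*s^2$. Assign the vectors $\theta+\xi$ and $\theta-\xi$ to the two indices. The resulting vectors $z_i$ have average $\theta$ and norm at most $G/(3\alpha)$. Define

$$
g_j(w)=\Big(\frac{\alpha\|w\|^2}{\sqrt{C_f}},\ \frac{\sqrt{C_g}}2(w_1,\dots,w_{k^*})\Big),\qquad f_i(v_0,v')=\frac{\sqrt{C_f}}2v_0-\frac{2\alpha}{\sqrt{C_g}}\langle z_i,v'\rangle .
$$

On $\mathcal B$, the squared Lipschitz constant of $g_j$ is at most $C_g/16+C_g/4$. Also $\|\nabla f_i\|^2\le C_f/4+4C_f/9$. The inner functions coincide and the outer functions are linear, so Assumption 1 holds. The objective is $F(w)=\frac\alpha2\|w\|^2-\alpha\langle\theta,w\rangle$, and $w^*=\theta$.

**Reduction to Gaussian measurements.** Inner queries carry no information, and an outer query reveals one linear measurement of one $z_i$. We use the tail bound $\Pr(\chi^2_{k^*}>5k^*)\le\mathrm e^{-k^*}$ (Laurent and Massart, 2000).

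Expose the vectors as their indices are queried. Unless a queried vector was truncated or two queried indices are matched, the transcript can be coupled with that for independent $z_i\sim\mathcal N(\theta,s^2I)$. The coupling fails with probability at most

$$
\bar N\mathrm e^{-k^*}+2\bar N^2/n\le1/32.
$$

**Testing.** In the Gaussian model, orthonormalize the measurements made on each index and discard the redundant ones. Given the past, the answer in a unit direction $u_t$ has law $\mathcal N(\langle u_t,\theta\rangle,s^2)$.

Let $\mathbb P_\theta$ be the law of the transcript, and let $\theta^{(l)}$ be $\theta$ with coordinate $l$ flipped. The chain rule gives

$$
\sum_{l=1}^{k^*}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(l)}})=\frac{2a^2}{s^2}\,\mathbb E_\theta\sum_t\|u_t\|^2\le\frac{k^*}8 .
$$

By Pinsker's and Jensen's inequalities, the average total variation distance between these pairs is at most $1/4$. So the expected fraction of wrongly estimated signs is at least $3/8$.

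For the original algorithm, this fraction is at least $3/8-2/32\ge1/4$. Each wrong sign costs at least $a^2$, so

$$
\mathbb E\|\widehat w-\theta\|^2\ge\frac{k^*a^2}4=\frac{k^*G^2}{4096\,\alpha^2\bar N}.
$$

This proves (b). $\square$

### F.3 The inner sampling term

The claim is trivial if $\sigma=0$, so assume $\sigma>0$.

**Construction.** Put

$$
\eta=\frac1{\lceil4\sqrt{\bar N}\rceil},\qquad b=\frac{\eta\sqrt{V_g}}2,\qquad s=\frac{\sqrt{C_f}}{2L_f}.
$$

Let $n\ge100\bar N^2$ be a multiple of $2/\eta$. Choose a sign $\pm$ uniformly. List in uniformly random order $n$ numbers $b_j\in\{-\sqrt{V_g}/2,\sqrt{V_g}/2\}$ whose average is $\pm b$. Define

$$
g_j(w)=\Big(\frac{\sqrt{C_g}}2w_1,\ b_j,\ \frac{2\alpha\|w\|^2}{\sqrt{C_f}}\Big),\qquad f_i(v)=L_fs^2\sin\frac{v_1}s\sin\frac{v_2}s+\frac{\sqrt{C_f}}2v_3 .
$$

On $\mathcal B$, the squared Lipschitz constant of $g_j$ is at most $C_g/2$, and $\|g_j-g\|^2\le V_g$. Also $\|\nabla f_i\|^2\le C_f/2$ and $\|\nabla^2f_i\|_{\rm op}\le L_f$. So Assumption 1 holds.

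**The two solutions.** The objective is $F_\pm(w)=\alpha\|w\|^2\pm\phi(w_1)$, where

$$
\phi(t)=L_fs^2\sin(b/s)\sin\big(\sqrt{C_g}\,t/(2s)\big).
$$

The condition on $N$ gives $b\le\sqrt{C_f}/(8L_f\max\{1,\kappa_g\})$. Hence $b\le s$ and $|\phi''|\le L_fC_gb/(4s)\le\alpha$. So $F_\pm$ is $\alpha$-strongly convex and $3\alpha$-smooth.

Since $\phi$ is odd and $|\phi'|\le\phi'(0)$, the minimizer is $\mp t^*\mathbf 1_{\{1\}}$, where

$$
\frac{\phi'(0)}{3\alpha}\le t^*\le\frac{\phi'(0)}{2\alpha},\qquad\frac{L_fb\sqrt{C_g}}4\le\phi'(0)\le\frac{L_fb\sqrt{C_g}}2 .
$$

It follows that $\sigma/(120\alpha\sqrt{\bar N})\le t^*\le\omega$. Both instances therefore belong to $\mathcal P$.

**Testing.** The stopped algorithm sees at most $\bar N$ of the numbers $b_j$, sampled without replacement. Under either sign, this sample is within $\bar N^2/(2n)$ in total variation of an independent sample. One independent observation has divergence $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$ between the two signs. The two transcripts are therefore at total variation distance at most

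$$
\sqrt{3\bar N\eta^2/2}+\bar N^2/n\le1/3 .
$$

So the original algorithm gets the sign of $w_1^*$ wrong with probability at least $1/3-1/32\ge1/4$. Thus $\mathbb E\|\widehat w-w^*\|^2\ge(t^*)^2/4$, which proves (c). $\square$
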